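\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\A{{\mathbf{A}}}
\def\D{{\mathbf{D}}}
\def\bE{{\mathbf{E}}}
\def\F{{\mathbf{F}}}
\def\bH{{\mathbf{H}}}
\def\I{{\mathbf{I}}}
\def\J{{\mathbf{J}}}
\def\K{{\mathbf{K}}}
\def\M{{\mathbf{M}}}
\def\N{{\mathbf{N}}}
\def\bP{{\mathbf{P}}}
\def\Q{{\mathbf{Q}}}
\def\R{{\mathbf{R}}}
\def\U{{\mathbf{U}}}
\def\V{{\mathbf{V}}}
\def\W{{\mathbf{W}}}
\def\X{{\mathbf{X}}}
\def\Y{{\mathbf{Y}}}
\def\Z{{\mathbf{Z}}}
\def\g{{\mathbf{g}}}
\def\s{{\mathbf{s}}}
\def\bu{{\mathbf{u}}}
\def\bv{{\mathbf{v}}}
\def\x{{\mathbf{x}}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mbS}{\mathbb{S}}
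\newcommand{\E}{\mathbb{E}}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\norm}[1]{\Vert{#1}\Vert}
\newcommand{\sumthr}{\sum_{\mathrm{thr}}}

\title{Optimal Stochastic and Online Convex Optimization over the Spectrahedron in Nearly Linear Time per Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic and online convex optimization over the spectrahedron, the feasible set of the standard convex relaxations for low-rank matrix recovery. Projected gradient methods attain optimal rates on this set, but each projection may require a full singular value decomposition (SVD) of an $n\times n$ matrix. Known ways to avoid this cost either rely on additional structure (an eigen-gap at the optimum, smoothness, linear losses, low-rank gradients) or lose polynomial factors. We show that neither is necessary. Our main result is an algorithm with the optimal regret $O(G\sqrt{T})$ for arbitrary, adaptively chosen, convex $G$-Lipschitz losses, whose amortized time per iteration is $\tilde{O}(n^2)$. Up to logarithmic factors, this is the time needed to read one gradient. The iterates are explicit and exactly feasible, and no matrix is ever decomposed. The running time is unchanged when the gradients carry noise that is bounded only in spectral norm, and the rate is then that of matrix mirror descent. As consequences, we obtain the rate of stochastic gradient descent with high probability, with no eigen-gap, warm start or mini-batches, and an $\tilde{O}((m+n^2)/\epsilon^2)$-time algorithm for semidefinite programs with $m$ normalized constraints.
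\end{abstract}

\section{Introduction}
Convex relaxations of matrix completion, phase retrieval and related low-rank recovery tasks can be brought to the form (see \cite{Jaggi10})
\begin{equation}\label{eq:optProb}
\min_{\X\in\mS_n}f(\X),\qquad \mS_n:=\{\X\in\mbS^n~|~\X\succeq0,~\trace(\X)=1\},
\end{equation}
where $f$ is convex, $\mbS^n$ is the space of real symmetric $n\times n$ matrices, and $\mS_n$ is called the spectrahedron. Projected stochastic gradient descent (SGD) solves Problem \eqref{eq:optProb} with an optimal number of stochastic gradients. However, while a gradient has $n^2$ entries, the projection that follows it may take a full SVD, and hence $O(n^3)$ time by standard methods.

Garber \cite{Garber20} showed that a rank-$r$ SVD suffices, with constant probability, if $f$ is smooth, its gradient has an eigen-gap at a rank-$r$ optimal solution, SGD is started near that solution, and mini-batches are used. The question behind that work, and behind much of the literature on projection-free methods, is whether the optimal rate can be had for about the cost of reading the gradients. We answer it positively, with none of these assumptions.

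We write $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the spectral, Frobenius and nuclear norms, and $\X\bullet\Y=\trace(\X\Y^{\top})$. The notation $\tilde{O}(\cdot)$ hides poly-logarithmic factors. The following model covers both the stochastic and the online setting. On round $t\in[T]$ the algorithm plays $\X_t\in\mS_n$. An adversary, who sees $\X_t$ and all past random choices, selects $\nabla_t\in\mbS^n$. The algorithm then receives $\widehat{\nabla}_t=\nabla_t+\Z_t\in\mbS^n$, where
\begin{equation}\label{eq:model}
i.~\norm{\nabla_t}_F\leq G,\qquad ii.~\E[\Z_t~|~\textrm{the past and }\nabla_t]=0,\qquad iii.~\norm{\Z_t}\leq B,
\end{equation}
for known $G>0$ and $B\geq0$. The goal is to bound
\begin{equation*}
\reg_T:=\max_{\X\in\mS_n}\sum_{t=1}^T\nabla_t\bullet(\X_t-\X).
\end{equation*}
If $\nabla_t$ is a subgradient at $\X_t$ of a convex loss $f_t$, then $\sum_t(f_t(\X_t)-f_t(\X))\leq\reg_T$ for all $\X\in\mS_n$. Thus the case $B=0$ is online convex optimization with Lipschitz losses.

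We now describe the algorithm. Fix a failure probability $p\in(0,1)$, let $\kappa>0$ be a sufficiently small absolute constant, and set
\begin{equation}\label{eq:params}
q=\Big\lceil4\log\frac{nT}{\kappa p}\Big\rceil,\quad \gamma=\frac{\kappa}{\sqrt{T}},\quad \eta=\frac{\gamma}{G+B\sqrt{q}},\quad \theta=\frac{\gamma}{q},\quad \tau=\frac{\gamma}{q^4}.
\end{equation}
The algorithm keeps a scaled sum $\Y$ of the negative gradients and a non-decreasing threshold $c>\lambda_{\max}(\Y)$. The Euclidean projection would apply a hard cut-off to the eigenvalues of $\Y$. We use a soft one instead:
\begin{equation}\label{eq:defR}
h(w):=\frac1q\log\big(1+e^{q(w-1)}\big),\quad \phi(m):=h(1/m),\quad \M:=c\I-\Y,\quad \R:=\phi(\M).
\end{equation}
The matrix $\R^2$ is the ideal iterate. It is never formed, thanks to two facts.

First, a step of size $\gamma$ in Frobenius norm moves $\R$ by only $\tilde{O}(\gamma)$ in \textit{nuclear} norm. This will let us maintain a matrix $\U$ with $\norm{\R-\U}\leq\theta$ using $\tilde{O}(1)$ rank-one corrections per round on average. We play $\U\U^{\top}$, which is positive semidefinite by construction, and assign the unused trace to $\I/n$.

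Second, finding these corrections requires products of $\R$ with vectors, and these reduce to linear systems in $\A:=\M/c$. The condition number of $\A$ may grow polynomially with $T$, but $\A$ changes slowly enough that a preconditioner $\bP\approx\A^{-1}$ can be maintained with $\tilde{O}(T)$ rank-two corrections in total. Given $\bP$, we replace $\R$ by the operator
\begin{equation}\label{eq:Rtilde}
\widetilde{\R}:=\tilde{h}(\widetilde{\W}),\qquad \widetilde{\W}:=\frac1c\sum_{j=0}^{2q-1}(\I-\bP\A)^j\bP,
\end{equation}
where $\tilde{h}$ is a Chebyshev interpolant of $h$ on $[0,4]$ of degree $O(q^2)$. This operator, like the matrix powers in Algorithm \ref{alg:repair}, is only ever applied to vectors.

\begin{algorithm}
\caption{Decomposition-free gradient method over $\mS_n$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\Y\gets0$, $c\gets4$, $\bP\gets\I$, $\U\gets0$ \quad (all matrices are $n\times n$)
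\FOR{$t=1\dots T$}
\STATE play $\X_t=\U\U^{\top}+(1-\norm{\U}_F^2)\,\I/n$ and receive $\widehat{\nabla}_t$
\STATE \textit{gradient step}: $\Y\gets\Y+\bH_t$, where $\bH_t:=-\eta\big(\widehat{\nabla}_t-\trace(\widehat{\nabla}_t)\,\I/n\big)$
\STATE run Algorithm \ref{alg:repair}
\WHILE{$\norm{\U}_F>1$}
\STATE \textit{threshold step}: $c\gets c+\tau$, $\U\gets(1-\gamma)\U$
\STATE run Algorithm \ref{alg:repair}
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Repair of $\bP$ and $\U$. Each $\g$ is a fresh standard Gaussian vector. A loop is also left if the vector to be scaled is zero.}\label{alg:repair}
\begin{algorithmic}[1]
\LOOP
\STATE \textit{search}: $\s\gets(\bP\A-\I)^{16q}\g$, scaled so that $\s^{\top}\A\s=1$
\STATE $\x\gets(\bP\A-\I)\s$; leave the loop if $\x^{\top}\A\x\leq1/64$
\STATE \textit{correction}: $\bP\gets(\I-\s\s^{\top}\A)\bP(\I-\A\s\s^{\top})+\s\s^{\top}$
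\ENDLOOP
\LOOP
\STATE \textit{search}: $\bv\gets\big((\widetilde{\R}-\U)^{\top}(\widetilde{\R}-\U)\big)^{8q}\g$, scaled so that $\norm{\bv}=1$
\STATE $\x\gets(\widetilde{\R}-\U)\bv$; leave the loop if $\norm{\x}\leq\theta/4$
\STATE \textit{correction}: $\U\gets\U+\x\bv^{\top}$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

We count operations in exact real arithmetic, with unit cost for Gaussian samples and elementary scalar functions. If an operation is undefined, or if the time bound below is exceeded, the algorithm plays $\I/n$ from then on. Our main theorem is as follows.

\begin{theorem}\label{thm:main}
Let $n\geq2$, and if $B>0$ suppose that $T\geq q$. Against any adversary satisfying \eqref{eq:model}, all iterates of Algorithm \ref{alg:main} lie in $\mS_n$, and with probability at least $1-p$:
\begin{enumerate}
\item $\reg_T=O\Big(\big(G+B\sqrt{\log(nT/p)}\big)\sqrt{T}\Big)$. In particular, $\reg_T=O(G\sqrt{T})$ if $B=0$.
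\item The entire run consists of $O(T\log^{10}(nT/p))$ matrix-vector products, rank-one updates, and matrix additions and scalings. It takes $\tilde{O}(n^2T)$ time, including writing out every $\X_t$, and $\tilde{O}(n^2)$ memory.
\end{enumerate}
\end{theorem}

For $B=0$ this is the regret of projected online gradient descent \cite{Zinkevich03}, with no logarithmic loss. It is optimal already for $2\times2$ diagonal matrices \cite{CBL06}. The term in $B$ is, up to the argument of the logarithm, that of entropic matrix mirror descent \cite{WK12}, which computes a matrix exponential on every round. The next two corollaries are proved in the appendix.

\begin{corollary}[stochastic optimization]\label{cor:sgd}
Let $f^*$ be the optimal value of Problem \eqref{eq:optProb}. Suppose an oracle returns, at any $\X\in\mS_n$, a matrix $\widehat{\nabla}$ whose expectation is a subgradient of $f$ at $\X$. Using $T$ oracle calls and $\tilde{O}(n^2T)$ time, the average $\bar{\X}$ of the iterates satisfies with probability at least $1-2p$:
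\begin{enumerate}
\item $f(\bar{\X})-f^*=O\big(G\sqrt{\log(2/p)/T}\big)$, if $\norm{\widehat{\nabla}}_F\leq G$;
\item $f(\bar{\X})-f^*=O\big((G+B\sqrt{\log(nT/p)})/\sqrt{T}\big)$, if $\norm{\E\widehat{\nabla}}_F\leq G$, $\norm{\widehat{\nabla}-\E\widehat{\nabla}}\leq B$ and $T\geq q$.
\end{enumerate}
\end{corollary}

The first item covers the oracle of \cite{Garber20}. The second can save a factor of nearly $n$ in the number of samples, since the Frobenius norm of the noise may be as large as $B\sqrt{n}$.

\begin{corollary}[sublinear-time semidefinite programming]\label{cor:sdp}
Let $m\geq2$ and $\epsilon\in(0,1)$. Suppose we have access to the entries of $\A_1,\dots,\A_m\in\mbS^n$ and to $b_1,\dots,b_m\in[-1,1]$, where $\norm{\A_i}_F\leq1$. In $\tilde{O}((m+n^2)/\epsilon^2)$ time one can find $\bar{\X}\in\mS_n$ with
\begin{equation*}
\E\big[\min_i(\A_i\bullet\bar{\X}-b_i)\big]\geq\max_{\X\in\mS_n}\min_i(\A_i\bullet\X-b_i)-\epsilon.
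\end{equation*}
\end{corollary}

For this problem Garber and Hazan \cite{GH12} gave an $\tilde{O}(m/\epsilon^2+n^2/\epsilon^{2.5})$-time algorithm and an $\Omega(m/\epsilon^2+n^2/\epsilon^2)$ lower bound. Corollary \ref{cor:sdp} matches the lower bound up to logarithmic factors, in the range of parameters where that bound applies.

\begin{remark}
The unit nuclear-norm ball in $\mathbb{R}^{n_1\times n_2}$ is the image of $\mS_{n_1+n_2}$ under the map that returns twice the upper-right block \cite{Jaggi10}. Hence Theorem \ref{thm:main} and Corollary \ref{cor:sgd} also hold for this ball, with $n=n_1+n_2$. When $T\ll n$, one can store $\U$ and $\bP-\I$ as lists of rank-one terms and give the iterates in factored form. The run then costs $\tilde{O}(T)$ products of a vector with the (possibly sparse) sum of the gradients, plus $\tilde{O}(nT^2)$ operations.
\end{remark}

\subsection{Related work}
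Our starting point is \cite{Garber20}. It belongs to a line of work that replaces the full SVD by a low-rank one under complementarity or growth conditions, see for instance \cite{Garber21,GK24,Garber25,Garber26}. The result of \cite{Garber20} keeps the iterates at rank $r$, which ours does not. Section \ref{sec:discussion} shows that in our generality the rank has to grow.

Projection-free online methods use leading eigenvectors in place of projections. Their regret is $O(T^{3/4})$ for Lipschitz losses \cite{HK12,GK22} and $O(T^{2/3})$ for smooth ones \cite{HM20}. Methods based on membership or separation oracles attain $\sqrt{T}$ regret, but over $\mS_n$ their bounds grow polynomially with $n$ \cite{GK22,Mhammedi22}. In the stochastic setting, the optimal number of samples can be combined with $O(1/\epsilon)$ eigenvector computations if $f$ is smooth \cite{LZ16}, and with $O(1/\epsilon^2)$ of them if it is not \cite{TJNO20}. With the standard Lanczos bounds, each such computation takes a number of matrix-vector products that is polynomial in $1/\epsilon$.

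More is known for \textit{linear} losses, for which Hazan, Kale and Warmuth \cite{HKW10} asked for $O(n^2)$ time per round. Randomized rank-one predictions attain $\tilde{O}(\sqrt{T})$ regret with $\tilde{O}(T^{1/4})$ products per round \cite{AL17,CDST19}. Very recently this was reduced to one product per round against oblivious adversaries \cite{PCA26}. These results need only a spectral-norm bound on the losses, but they require the loss matrix to be chosen without seeing the current prediction. They therefore do not apply to convex losses, whose gradient is a function of the point played. Finally, for rank-one gradients an eigen-decomposition can be updated in $\tilde{O}(n^2)$ time \cite{GE94}, but the cost grows with the rank of the gradient. To our knowledge, no previous algorithm for general convex losses combines $\tilde{O}(G\sqrt{T})$ regret with $\tilde{O}(n^2)$ time per round.

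Several of our tools are borrowed. Potentials built from a resolvent with a moving threshold appear in \cite{BSS12,ALO15}. Evaluating a matrix function as a polynomial in a resolvent follows \cite{OSV12}. Maintaining the inverse of a slowly changing matrix by low-rank updates is a standard technique in interior-point methods \cite{LS15,JKLPS20}. Our correction of $\bP$ is the BFGS update, used for matrix approximation as in \cite{GR17,RN21}, and the form $\U\U^{\top}$ is that of \cite{BM03}. What we add is a way to track the square root of the ideal iterate at poly-logarithmic amortized cost, and to restore exact feasibility without increasing the order of the regret.

\section{Analysis}
The proof of Theorem \ref{thm:main} uses three potential functions. Lemma \ref{lem:perturb} shows that $\R$ moves slowly, and Lemmas \ref{lem:repair} and \ref{lem:invariants} give the invariants of the algorithm. Lemma \ref{lem:factor} uses a smoothed nuclear norm of $\R-\U$ to count the corrections of $\U$. Lemma \ref{lem:threshold} shows that every increase of $c$ is paid for by the gain of the ideal iterates, which yields the regret bound. Lemma \ref{lem:precond} counts the corrections of $\bP$.

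Throughout, $C$ denotes absolute constants that may change from line to line and do not depend on $\kappa$. We take $\kappa$ small enough in terms of these constants. From \eqref{eq:params},
\begin{equation}\label{eq:small}
\gamma\leq\kappa,\qquad\gamma^2T=\kappa^2,\qquad q\geq4\log(1/\kappa),\qquad ne^{-q/2}\leq\gamma^2.
\end{equation}
Since $x/(1+x)\leq\min\{1,\log(1+x)\}$ for $x>0$, we have $0<h'\leq\min\{1,qh\}$. Thus $\phi$ is positive and decreasing, and
\begin{equation}\label{eq:phi}
\begin{aligned}
&|\phi'(m)|\leq16\min\{1,q\phi(m)\},\qquad 1/m-1\leq\phi(m)\leq4 &&\textrm{for } m\geq1/4,\\
&\phi(m)\leq e^{-q/2}/q &&\textrm{for } m\geq2.
\end{aligned}
\end{equation}
On the rectangle $\Omega:=\{z\in\mathbb{C}:-1\leq\mathrm{Re}\,z\leq5,~|\mathrm{Im}\,z|\leq1/q\}$, the number $e^{q(z-1)}$ has positive real part. Hence $h$ is analytic in a neighborhood of $\Omega$, with $\mathrm{Re}\,h>0$ and $|h|\leq5$ on $\Omega$.

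\begin{lemma}\label{lem:perturb}
Let $\M\succeq\I/4$ and $\M'=\M-\bH\succeq\I/4$. Denote $\R=\phi(\M)$, $\R'=\phi(\M')$ and $\rho=\norm{\R}_F+\norm{\R'}_F$. Then:
\begin{enumerate}
\item[(a)] $\norm{\R'-\R}_F\leq16\norm{\bH}_F$, and $\lambda_i(\R')\leq e^{16q\norm{\bH}}\lambda_i(\R)$ for all $i$.
\item[(b)] $\norm{\R'-\R}_*\leq16q\rho\norm{\bH}_F$, and $\norm{\R'-\R}_F\leq16q\rho\norm{\bH}$.
\item[(c)] If $\bH=\D+\N$, then $\bH\bullet(\R'^2-\R^2)\leq C\norm{\D}_F^2+Cq\rho^2\norm{\N}^2$.
\item[(d)] There is a linear map $\mL_{\M}$, depending only on $\M$, such that
\begin{align*}
\norm{\mL_{\M}(\bH)}_*&\leq Cq^3\,\trace(\R)\norm{\bH},\\
\norm{\R'-\R-\mL_{\M}(\bH)}_*&\leq Cq^6\,\trace(\R+\R')\norm{\bH}^2.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(m_j,\bu_j)$ and $(m_i',\bu_i')$ be the eigenpairs of $\M$ and $\M'$, and put $r_j=\phi(m_j)$, $r_i'=\phi(m_i')$. For any matrix $\J$ write $\J_{ij}=\bu_i'^{\top}\J\bu_j$. Then $\bH_{ij}=(m_j-m_i')\bu_i'^{\top}\bu_j$ and $(\R'-\R)_{ij}=(r_i'-r_j)\bu_i'^{\top}\bu_j$. By the mean value theorem and \eqref{eq:phi},
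\begin{equation}\label{eq:divdiff}
(\R'-\R)_{ij}=d_{ij}\bH_{ij},\qquad0\leq d_{ij}\leq16\min\{1,q(r_i'+r_j)\}.
\end{equation}
This gives the first part of (a). (The same argument shows that any $L$-Lipschitz scalar function is $L$-Lipschitz on symmetric matrices in Frobenius norm.) The second part follows from Weyl's inequality and $|(\log\phi)'|\leq16q$.

For (b), define $\J$ by $\J_{ij}=d_{ij}\bH_{ij}/(r_i'+r_j)$. Then $\R'-\R=\R'\J+\J\R$ and $\norm{\J}_F\leq16q\norm{\bH}_F$, so $\norm{\R'-\R}_*\leq\rho\norm{\J}_F\leq16q\rho\norm{\bH}_F$. Also, \eqref{eq:divdiff} gives
\begin{equation*}
\norm{\R'-\R}_F\leq16q(\norm{\R'\bH}_F+\norm{\bH\R}_F)\leq16q\rho\norm{\bH}.
\end{equation*}

For (c), we use $r_i'+r_j\leq8$ and both bounds on $d_{ij}$:
\begin{align*}
\bH\bullet(\R'^2-\R^2)&=\sum_{i,j}d_{ij}(r_i'+r_j)\bH_{ij}^2\leq256\sum_{i,j}\D_{ij}^2+32q\sum_{i,j}(r_i'+r_j)^2\N_{ij}^2\\
&\leq256\norm{\D}_F^2+32q\rho^2\norm{\N}^2.
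\end{align*}

For (d), let $g=h^{1/q}$, taking the principal branch. This function is analytic near $\Omega$ and bounded by $2$ on $\Omega$. On $[0,4]$ we have $g\geq e^{-2}$, because $h(0)\geq e^{-q}/(2q)\geq e^{-2q}$. Put $\W=\M^{-1}$, $\W'=\M'^{-1}$, $\V=g(\W)$ and $\V'=g(\W')$, so that $\R=\V^q$ and $\R'=\V'^q$. By Cauchy's formula,
\begin{equation*}
\Delta:=\V'-\V=\frac{1}{2\pi\mathrm{i}}\oint_{\partial\Omega}g(z)(z\I-\W')^{-1}(\W'-\W)(z\I-\W)^{-1}dz.
\end{equation*}
Let $\Delta_1$ be the same integral with $(z\I-\W')^{-1}(\W'-\W)$ replaced by $(z\I-\W)^{-1}\W\bH\W$. It is linear in $\bH$ and otherwise depends only on $\M$. On $\partial\Omega$ both resolvents have norm at most $q$, so they differ by at most $q^2\norm{\W'-\W}$. Moreover, $\W'-\W=\W'\bH\W=\W\bH\W+\W'\bH\W\bH\W$ and $\norm{\W},\norm{\W'}\leq4$. Therefore
\begin{equation*}
\norm{\Delta},\norm{\Delta_1}\leq Cq^2\norm{\bH},\qquad\norm{\Delta-\Delta_1}\leq Cq^3\norm{\bH}^2.
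\end{equation*}
Define $\mL_{\M}(\bH):=\sum_{j=0}^{q-1}\V^j\Delta_1\V^{q-1-j}$. Telescoping twice,
\begin{equation*}
\R'-\R-\mL_{\M}(\bH)=\sum_{0\leq j<q}\V^j(\Delta-\Delta_1)\V^{q-1-j}+\sum_{0\leq i<j<q}\V'^i\Delta\V^{j-1-i}\Delta\V^{q-1-j}.
\end{equation*}
Each summand here, and each summand of $\mL_{\M}(\bH)$, has $k\in\{q-1,q-2\}$ factors equal to $\V$ or $\V'$. By H\"older's inequality for Schatten norms, its nuclear norm is at most the product of the spectral norms of the other factors, times $\max\{\trace(\V^k),\trace(\V'^k)\}$. For $\mL_{\M}(\bH)$ only $\trace(\V^k)$ is needed. Since $g\geq e^{-2}$, we have $\trace(\V^k)\leq e^4\trace(\R)$ and $\trace(\V'^k)\leq e^4\trace(\R')$. Summing the terms proves (d).
\end{proof}

We measure the quality of $\bP$ and $\U$ by the error matrices
\begin{equation*}
\F:=\A^{1/2}\bP\A^{1/2}-\I,\qquad\bE:=\R-\U,\qquad\widetilde{\bE}:=\widetilde{\R}-\U.
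\end{equation*}
In the first loop of Algorithm \ref{alg:repair}, put $\bv=\A^{1/2}\s$. This is the unit vector in the direction of $\F^{16q}\A^{1/2}\g$, and $\x^{\top}\A\x=\norm{\F\bv}^2$. Thus both searches run the power method, on $\J=\F$ and on $\J=\widetilde{\bE}$ respectively, and the two corrections act as
\begin{equation}\label{eq:corrections}
\F\gets(\I-\bv\bv^{\top})\F(\I-\bv\bv^{\top}),\qquad\widetilde{\bE}\gets\widetilde{\bE}(\I-\bv\bv^{\top}).
\end{equation}
We say that a search \textit{succeeds} if $\J=0$ or $\norm{\J\bv}\geq\norm{\J}/2$. The following routine lemma is proved in the appendix.

\begin{lemma}\label{lem:repair}
Suppose that $\I/4\preceq\M$. If $\M\preceq e^q\I$, then each search succeeds with probability at least $1-e^{-q}$, conditionally on the past. If $\norm{\F}\leq1/4$, then $\norm{\widetilde{\R}-\R}_*\leq\theta/1000$.
\end{lemma}

Our first potential is
\begin{equation*}
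\Psi(\bE):=\trace\big((\theta^2\I+\bE\bE^{\top})^{1/2}\big)-n\theta=\frac12\trace\,\psi\begin{pmatrix}0&\bE\\\bE^{\top}&0\end{pmatrix},\qquad\psi(x):=\sqrt{\theta^2+x^2}-\theta.
\end{equation*}
The function $\psi$ is convex, with $|\psi'|\leq1$ and $\psi''\leq1/\theta$. Hence $\Psi$ is convex and non-negative, $\Psi(0)=0$, and $\norm{\nabla\Psi}\leq1$. In particular, $\Psi$ is $1$-Lipschitz in nuclear norm. In addition,
\begin{equation}\label{eq:Psi}
\Psi(\bE+\Delta)\leq\Psi(\bE)+\nabla\Psi(\bE)\bullet\Delta+\frac{\norm{\Delta}_F^2}{2\theta}.
\end{equation}

Write $\bH_t=\D_t+\N_t$, where $\D_t$ and $\N_t$ are the traceless parts of $-\eta\nabla_t$ and $-\eta\Z_t$. Then
\begin{equation}\label{eq:steps}
\norm{\D_t}_F\leq\gamma,\qquad\norm{\N_t}\leq2\gamma/\sqrt{q},\qquad q\norm{\N_t}\leq2\kappa,\qquad\norm{\bH_t}\leq3\gamma,
\end{equation}
where the third bound uses that $T\geq q$ unless $\N_t=0$. Let $\bar{\Y}$ be the sum of the matrices $\D_t$ so far, so that $\norm{\bar{\Y}}_F\leq\gamma T$. Let $\M_t,\R_t,\U_t,\bE_t$ be the values at the moment $\X_t$ is played, and put $\zeta_t:=\nabla\Psi(\bE_t)\bullet\mL_{\M_t}(\N_t)$.

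We call a finite initial part of the run \textit{good} if all its searches succeed and each of its gradient steps $t$ satisfies
\begin{equation}\label{eq:good}
\Big\Vert\sum_{i\leq t}\N_i\Big\Vert\leq8\kappa,\qquad\sum_{i\leq t}\N_i\bullet\R_i^2\leq1,\qquad\sum_{i\leq t}\zeta_i\leq q^3\gamma T.
\end{equation}
The next four lemmas are deterministic statements about a good part, which may end in the middle of a round.

\begin{lemma}\label{lem:invariants}
Throughout a good part, the following hold.
\begin{enumerate}
\item[(i)] $\M\succeq\I/4$, $\norm{\R}_F\leq3$ and $\norm{\F}\leq1/2$.
\item[(ii)] $\trace(\R)\leq\gamma^2+12\gamma T/c\leq4\gamma T$. If $c>4\gamma T$, then $\trace(\R)\leq\gamma^2$.
\item[(iii)] Just before each gradient or threshold step, $\norm{\F}\leq1/4$ and $\norm{\bE}\leq\theta$.
\item[(iv)] $\norm{\R_t}_F\leq2$. For all $a,b\in[0,1]$, the matrix $\M'=\M_t-a\N_t-b\D_t$ satisfies $\M'\succeq\I/4$ and $\norm{\phi(\M')}_F\leq3$.
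\end{enumerate}
\end{lemma}

\begin{proof}
We first note that (i) implies (ii). Let $k$ be the number of eigenvalues of $\M$ below $2$. By Weyl's inequality and \eqref{eq:good}, $\bar{\Y}$ has at least $k$ eigenvalues above $c-3\geq c/4$. Hence $\sqrt{k}\leq4\gamma T/c$, and $k=0$ if $c>4\gamma T$. These $k$ eigenvalues of $\M$ contribute at most $\sqrt{k}\norm{\R}_F$ to $\trace(\R)$. The others contribute at most $ne^{-q/2}\leq\gamma^2$.

Next, (i)--(iii) imply (iv). Since $\norm{\U_t}_F\leq1$,
\begin{equation*}
\norm{\R_t}_F^2=\R_t\bullet\U_t+\R_t\bullet\bE_t\leq\norm{\R_t}_F+\theta\,\trace(\R_t)\leq\norm{\R_t}_F+4\kappa^2,
\end{equation*}
so $\norm{\R_t}_F\leq2$. As $\phi(m)\geq1/m-1$, it follows that $\M_t\succeq\I/3$, and thus $\M'\succeq(1/3-3\gamma)\I\succeq\I/4$. Applying Lemma \ref{lem:perturb}(a) first to $a\N_t$ and then to $b\D_t$ gives $\norm{\phi(\M')}_F\leq2e^{32\kappa}+16\gamma\leq3$.

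We prove (i) and (iii) by induction over the operations. Initially $\M=4\I$, $\F=0$ and $\bE=\R=\phi(4)\I$, so both hold by \eqref{eq:small} and \eqref{eq:phi}. A gradient step preserves the bounds on $\M$ and $\R$ by (iv), and a threshold step preserves them because $\phi$ is decreasing. Since $\M\succeq\I/4$, either step replaces $\A$ by a matrix between $(1-12\gamma)\A$ and $(1+12\gamma)\A$. The matrices $\I+\F$ and $\bP^{1/2}\A\bP^{1/2}$ have the same eigenvalues, so $\norm{\F}\leq1/4$ before the step implies $\norm{\F}\leq1/2$ after it. By \eqref{eq:corrections}, corrections do not increase $\norm{\F}$.

Finally, since searches succeed, the first loop of Algorithm \ref{alg:repair} is left with $\norm{\F}\leq1/4$, and the second with $\norm{\widetilde{\bE}}\leq\theta/2$. Lemma \ref{lem:repair} then gives $\norm{\bE}\leq\theta$.
\end{proof}

Below, $\bar{c}$ denotes the total increase of $c$ during the good part. The symbol $\sumthr$ denotes a sum over its threshold steps, with each summand evaluated just before the step. Thus $\sumthr\tau=\bar{c}$.

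\begin{lemma}\label{lem:factor}
In a good part with $K$ corrections of $\U$,
\begin{equation*}
\sumthr\tau\,\trace(\R)\leq12q\gamma T+\gamma^2\bar{c},\qquad\frac{\theta K}{40}+\gamma\sumthr\Psi(\bE)\leq Cq^4\big(q\gamma T+\gamma^2\bar{c}\big).
\end{equation*}
\end{lemma}

\begin{proof}
The threshold runs over $4,4+\tau,\dots$, so the sum of $\tau/c$ over the steps with $c\leq4\gamma T$ is at most $\tau/4+\log T\leq q$. The first inequality now follows from Lemma \ref{lem:invariants}(ii).

For the second, we follow $\Psi(\bE)$. It starts at most at $\trace(\R_1)\leq\gamma^2$, and corrections of $\bP$ do not affect it. There are three other operations.

\textit{Correction of $\U$.} By \eqref{eq:corrections}, the matrix $\widetilde{\bE}\widetilde{\bE}^{\top}$ decreases by $\x\x^{\top}$, where $\theta\leq4\norm{\x}$ and $\norm{\widetilde{\bE}}\leq2\norm{\x}$. The trace of the matrix square root is concave, so $\Psi(\widetilde{\bE})$ decreases by at least
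\begin{equation*}
\frac12\x^{\top}\big(\theta^2\I+\widetilde{\bE}\widetilde{\bE}^{\top}\big)^{-1/2}\x\geq\frac{\norm{\x}}{2\sqrt{20}}\geq\frac{\theta}{36}.
\end{equation*}
By Lemma \ref{lem:repair}, $\Psi(\bE)$ decreases by at least $\theta/36-\theta/500\geq\theta/40$.

\textit{Gradient step.} We add the noise first. Let $\R'=\phi(\M_t-\N_t)$ and $\R''=\phi(\M_t-\bH_t)$. By Lemma \ref{lem:invariants}(iv), Lemma \ref{lem:perturb} applies to both moves with $\rho\leq6$. Its part (a) gives $\trace(\R')\leq2\,\trace(\R_t)\leq8\gamma T$. Parts (b) and (d), together with \eqref{eq:steps}, give
\begin{equation*}
\norm{\R'-\R_t}_F^2\leq Cq\gamma^2,\quad\norm{\R'-\R_t-\mL_{\M_t}(\N_t)}_*\leq Cq^5\gamma^3T,\quad\norm{\R''-\R'}_*\leq Cq\gamma.
\end{equation*}
We use \eqref{eq:Psi} for the first move and the Lipschitz property for the second. The increase of $\Psi(\bE)$ is at most
\begin{equation*}
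\zeta_t+Cq^5\gamma^3T+Cq\gamma^2/\theta+Cq\gamma\leq\zeta_t+Cq^5\gamma.
\end{equation*}
By \eqref{eq:good}, these bounds sum to at most $Cq^5\gamma T$.

\textit{Threshold step.} Let $\R'=\phi(\M+\tau\I)$. The new error is $(1-\gamma)\bE+\gamma\R+(\R'-\R)$. By \eqref{eq:phi}, $\norm{\R'-\R}_*\leq16q\tau\,\trace(\R)\leq\gamma\,\trace(\R)$. Using convexity and $\Psi(0)=0$, the new potential is at most $(1-\gamma)\Psi(\bE)+2\gamma\,\trace(\R)$.

We sum over all operations and use $\Psi\geq0$. Since $\gamma=q^4\tau$, the first inequality of the lemma bounds $\sumthr2\gamma\,\trace(\R)$, and the second inequality follows.
\end{proof}

The term $\gamma\sumthr\Psi(\bE)$ in Lemma \ref{lem:factor} is the reason for shrinking $\U$ in a threshold step. Without the shrinking, stale directions in $\U$, each too small to be corrected, could keep raising $c$ while $\trace(\R^2)$ is well below one. The next lemma shows that their total effect is bounded.

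\begin{lemma}\label{lem:threshold}
In a good part with $t$ gradient steps, $\bar{c}\leq13\gamma T$ and $\bar{c}\leq1+\sum_{i\leq t}\bH_i\bullet\R_i^2$.
\end{lemma}

\begin{proof}
Consider the potential
\begin{equation*}
\Phi(\M):=\sum_{j=1}^n\int_{\lambda_j(\M)}^4\phi(m)^2dm,
\end{equation*}
whose gradient is $-\phi(\M)^2$. Initially $\Phi=0$. Since $\Y$ is traceless, at all times
\begin{equation*}
\Phi(\M)\geq-\phi(4)^2\,\trace(\M)=-\phi(4)^2nc\geq-\gamma^2c.
\end{equation*}

For a gradient step, we apply Lemma \ref{lem:perturb}(c) to $a\bH_i=a\D_i+a\N_i$ for each $a\in(0,1]$, with $\rho\leq6$. Using \eqref{eq:steps}, we obtain
\begin{equation*}
\Phi(\M_i-\bH_i)-\Phi(\M_i)=\int_0^1\bH_i\bullet\phi(\M_i-a\bH_i)^2da\leq\bH_i\bullet\R_i^2+C\gamma^2.
\end{equation*}

Before a threshold step we have $\norm{\U}_F>1$ and $\norm{\bE}\leq\theta$. Since $x^2\leq3\theta\psi(x)$ for $|x|\leq\theta$,
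\begin{equation*}
1<\norm{\R-\bE}_F^2\leq\norm{\R}_F^2+\sigma,\qquad\sigma:=2\theta\,\trace(\R)+3\theta\Psi(\bE).
\end{equation*}
By \eqref{eq:phi}, the step decreases $\Phi$ by at least $\tau e^{-32q\tau}\norm{\R}_F^2\geq\tau(1-32q\tau-\sigma)$. Recalling that $\tau=\gamma/q^4$ and $\theta=\gamma/q$, Lemma \ref{lem:factor} gives
\begin{equation*}
\sumthr\tau\sigma\leq C\theta\big(q\gamma T+\gamma^2\bar{c}\big)\leq C\gamma^2T+C\gamma\bar{c}.
\end{equation*}
Summing the changes of $\Phi$ and using its lower bound with $c=4+\bar{c}$, we arrive at
\begin{equation}\label{eq:cbound}
(1-C\gamma)\bar{c}\leq\sum_{i\leq t}\bH_i\bullet\R_i^2+C\gamma^2T.
\end{equation}
Each summand is at most $\norm{\bH_i}\norm{\R_i}_F^2\leq12\gamma$, so $\bar{c}\leq13\gamma T$ for small $\kappa$. Substituting this back into \eqref{eq:cbound} gives $\bar{c}\leq\sum_{i\leq t}\bH_i\bullet\R_i^2+C\kappa^2$, which proves the second claim.
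\end{proof}

\begin{lemma}\label{lem:precond}
A good part contains at most $Cq^2T$ corrections of $\bP$.
\end{lemma}

\begin{proof}
The noise may be large in Frobenius norm, so we compare $\bP$ with the noiseless matrix $\bar{\A}:=\I-\bar{\Y}/c$. Define
\begin{equation*}
\Gamma:=\norm{\bP^{1/2}\bar{\A}\bP^{1/2}-\I}_F,
\end{equation*}
which is initially zero. By Lemma \ref{lem:invariants}(i), $\bP$ is positive definite and $\norm{\bP}\leq\frac32\norm{\A^{-1}}\leq6c$. In Frobenius norm, a gradient step changes $\bar{\A}$ by at most $\gamma/c$, and a threshold step changes it by at most $\gamma T\tau/c^2$. Lemma \ref{lem:threshold} gives $c\leq5T$, so $\sumthr\tau/c\leq q$. Hence the increases of $\Gamma$ due to these steps sum to at most
\begin{equation*}
6\gamma T+6\gamma T\sumthr\frac{\tau}{c}\leq12q\gamma T=:L.
\end{equation*}

Now consider a correction. Let $\K=\M^{-1/2}(\Y-\bar{\Y})\M^{-1/2}$. Then $\bar{\A}=\A^{1/2}(\I+\K)\A^{1/2}$, and $\norm{\K}\leq32\kappa$ by \eqref{eq:good}. The matrix $\bP\bar{\A}$ is similar to $(\I+\F)(\I+\K)$, and so
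\begin{equation*}
\Gamma^2=\norm{\F}_F^2+2\,\trace\big(\F(\I+\F)\K\big)+\trace\big((\I+\F)\K(\I+\F)\K\big).
\end{equation*}
By \eqref{eq:corrections}, the first term decreases by at least $\norm{\F\bv}^2>1/64$. The change in $\F$ has rank at most two and spectral norm at most one, so the other two terms change by at most $C\kappa$. Thus each correction decreases $\Gamma^2$ by at least $1/128$.

It follows that $\Gamma\leq L$ at all times, and that the increases of $\Gamma^2$ sum to at most $2L^2$. The number of corrections is therefore at most $256L^2\leq Cq^2T$.
\end{proof}

With these lemmas in hand we turn to the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Feasibility is immediate, since $\norm{\U_t}_F\leq1$.

\textit{Running time of a good part.} By Lemmas \ref{lem:factor}--\ref{lem:precond}, a good part has at most $13q^4T$ threshold steps, $Cq^6T$ corrections of $\U$, and $Cq^2T$ corrections of $\bP$. Each call to Algorithm \ref{alg:repair} makes at most two searches that do not lead to a correction. So there are at most $Cq^6T$ searches. By \eqref{eq:Rtilde}, applying $\widetilde{\R}$ to a vector takes $O(q^3)$ products with $\Y$ and $\bP$, and hence a search takes $O(q^4)$ products. A correction changes $\bP$, or $\U$ and the stored matrix $\U\U^{\top}$, by $O(1)$ rank-one terms, which are computed with $O(1)$ products. In total there are $O(q^{10}T)$ operations, each of cost $O(n^2)$.

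\textit{The whole run is good with probability at least $1-p$.} Good parts have bounded length, so either the run ends and is good, or there is a first violation.

After any good part we have $\I/4\preceq\M\preceq(4+16\gamma T)\I\preceq e^q\I$. By Lemma \ref{lem:repair}, the first violation is an unsuccessful search with probability at most $Cq^6Te^{-q}\leq Cq^6e^{-3q/4}p\leq p/2$.

For \eqref{eq:good}, replace $\N_t$, $\N_t\bullet\R_t^2$ and $\zeta_t$ by zero if a violation precedes the play of $\X_t$. All three sequences are martingale differences, since they are linear in $\N_t$ with coefficients determined by the past. By \eqref{eq:steps}, Lemma \ref{lem:perturb}(d) and Lemma \ref{lem:invariants},
\begin{equation*}
\norm{\N_t}\leq\frac{2\gamma}{\sqrt{q}},\qquad|\N_t\bullet\R_t^2|\leq\frac{8\gamma}{\sqrt{q}},\qquad|\zeta_t|\leq q^3\gamma T\cdot\frac{C\gamma}{\sqrt{q}}.
\end{equation*}
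The matrix Azuma inequality (Theorem 7.1 in \cite{Tropp12}) states that a sum of at most $T$ symmetric $d\times d$ martingale differences, each of norm at most $b$, has norm at least $x$ with probability at most $2d\exp(-x^2/(8Tb^2))$. We apply it with $d=n$ to the first sequence and with $d=1$ to the other two. Since $\gamma^2T=\kappa^2$ is small, for a given $t$ each bound in \eqref{eq:good} fails with probability at most $2ne^{-2q}$. The total is at most $6nTe^{-2q}\leq p/2$.

\textit{Regret of a good run.} By Lemma \ref{lem:invariants},
\begin{equation*}
\norm{\R_t^2-\U_t\U_t^{\top}}_F=\norm{\R_t\bE_t^{\top}+\bE_t\U_t^{\top}}_F\leq3\theta.
\end{equation*}
As $\D_t$ is traceless, $\D_t\bullet\X_t=\D_t\bullet\U_t\U_t^{\top}\geq\D_t\bullet\R_t^2-3\gamma\theta$. At the end of the run $\M\succ0$, so $\lambda_{\max}(\bar{\Y})\leq c+8\kappa\leq5+\bar{c}$. Therefore
\begin{align*}
\eta\cdot\reg_T&=\lambda_{\max}(\bar{\Y})-\sum_{t=1}^T\D_t\bullet\X_t\\
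&\leq5+\Big(\bar{c}-\sum_{t=1}^T\bH_t\bullet\R_t^2\Big)+\sum_{t=1}^T\N_t\bullet\R_t^2+3\gamma\theta T\leq8,
\end{align*}
where the last inequality uses Lemma \ref{lem:threshold}, \eqref{eq:good} and $3\gamma\theta T\leq3\kappa^2\leq1$. We conclude that $\reg_T\leq8\kappa^{-1}(G+B\sqrt{q})\sqrt{T}$.
\end{proof}

\section{Discussion}\label{sec:discussion}
For Lipschitz convex objectives with dense gradients, Theorem \ref{thm:main} shows that the spectrahedron costs only a poly-logarithmic factor more per iteration than a Euclidean ball. The result is asymptotic. We have not optimized the constants or the power of the logarithm, analyzed rounding errors, or run experiments.

A simple example shows that two features of the theorem are necessary for methods of this form. Suppose the iterates are $\U_t\U_t^{\top}$ plus a non-negative multiple of $\I$, and that the columns of all the $\U_t$ together always span at most $k\leq n/2-1$ dimensions. Fix an orthogonal projection $\Q$ of rank $k+1$. Let the adversary play $\nabla_t=\Q_t-\Q$, where $\Q_t$ projects onto the range of $\U_t$. Then $\nabla_t\bullet\X_t\geq-1/2$, while some unit vector in the range of $\Q$ is orthogonal to all these columns and has loss $-1$ on every round. Hence $\reg_T\geq T/2$, although $\norm{\nabla_t}_F\leq\sqrt{2k+1}$ and $\norm{\nabla_t}\leq1$. So regret $O(G\sqrt{T})$ requires $\Omega(\min\{n,T\})$ rank-one corrections. Also, for $T\ll n$, the Frobenius bound on $\nabla_t$ in \eqref{eq:model} cannot be relaxed to a spectral bound, as it was for the noise.

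Two questions remain open. The first is whether the $\tilde{O}(n^2)$ bound can be made to hold on every round rather than on average. The second is whether logarithmic regret for strongly convex losses is possible at the same cost.

\appendix

\section{Proof of Lemma \ref{lem:repair}}
\begin{proof}
For the first claim, assume $\J\neq0$. Both searches return the unit vector $\bv$ in the direction of $(\J^{\top}\J)^{8q}\Q\g$, where $\Q\in\{\A^{1/2},\I\}$ has condition number at most $e^q$. Let $\bu$ be a top right singular vector of $\J$. Except with probability $e^{-3q}+ne^{-2q}\leq e^{-q}$, we have both $|\bu^{\top}\Q\g|\geq e^{-3q}\norm{\Q\bu}$ and $\norm{\g}\leq e^q$. In that case $|\bu^{\top}\Q\g|\geq e^{-5q}\norm{\Q\g}$.

Consider the component of $\bv$ along the eigenvectors of $\J^{\top}\J$ with eigenvalue below $\norm{\J}^2/2$. Its squared norm is at most $2^{-16q}e^{10q}\leq1/2$. Hence $\norm{\J\bv}^2\geq\norm{\J}^2/4$.

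For the second claim, let $\W=\M^{-1}$. Summing the geometric series in \eqref{eq:Rtilde} gives
\begin{equation*}
\widetilde{\W}=\W-\M^{-1/2}\F^{2q}\M^{-1/2}.
\end{equation*}
Thus $0\preceq\widetilde{\W}\preceq\W\preceq4\I$ and $\norm{\widetilde{\W}-\W}\leq4^{1-2q}\leq e^{-2q}$.

The Bernstein ellipse of the interval $[0,4]$ with parameter $\varrho=1+1/(2q)$ lies in $\Omega$, where $h$ is analytic and bounded by $5$. By Theorem 8.2 in \cite{Trefethen13}, the Chebyshev interpolant of degree $d$ has error at most $20\varrho^{-d}/(\varrho-1)$ on $[0,4]$. We choose $d=O(q^2)$ so that this is at most $e^{-2q}$. Since $h$ is $1$-Lipschitz,
\begin{equation*}
\norm{\widetilde{\R}-\R}_*\leq n\norm{\tilde{h}(\widetilde{\W})-h(\widetilde{\W})}+\sqrt{n}\norm{\widetilde{\W}-\W}_F\leq2ne^{-2q}\leq\frac{\theta}{1000},
\end{equation*}
where the last inequality follows from \eqref{eq:small}.
\end{proof}

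\section{Proof of Corollary \ref{cor:sgd}}
\begin{proof}
Let $\X^*$ be an optimal solution, and let $\bar{\nabla}_t$ be the conditional expectation of the oracle's answer $\widehat{\nabla}_t$ at $\X_t$. By convexity,
\begin{equation*}
T\big(f(\bar{\X})-f^*\big)\leq\sum_{t=1}^T\bar{\nabla}_t\bullet(\X_t-\X^*).
\end{equation*}
The second item follows from Theorem \ref{thm:main} with $\nabla_t=\bar{\nabla}_t$. For the first item, apply the theorem with $\nabla_t=\widehat{\nabla}_t$ and $B=0$. The terms $(\bar{\nabla}_t-\widehat{\nabla}_t)\bullet(\X_t-\X^*)$ are martingale differences bounded by $2\sqrt{2}G$. By Azuma's inequality, their sum is at most $4G\sqrt{T\log(1/p)}$ with probability at least $1-p$.
\end{proof}

\section{Proof of Corollary \ref{cor:sdp}}
\begin{proof}
We use the primal-dual sampling scheme of \cite{CHW12,GH12}, with Algorithm \ref{alg:main} as the primal player and parameters $G=1$, $B=0$, $p=1/T$. The regret never exceeds $2T$, so Theorem \ref{thm:main} gives $\E[\reg_T]=O(\sqrt{T})$. Let $\alpha=\sqrt{\log(m)/T}$ and $v_t(i)=\A_i\bullet\X_t-b_i$, and let $w_1$ be the uniform distribution on $[m]$.

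On round $t$, draw $i_t\sim w_t$ and feed $\nabla_t=-\A_{i_t}$ to the algorithm. Independently, draw an entry $(j,l)$ with probability $\X_t(j,l)^2/\norm{\X_t}_F^2$. For each $i\in[m]$, the number
\begin{equation*}
\A_i(j,l)\,\norm{\X_t}_F^2/\X_t(j,l)-b_i
\end{equation*}
has conditional mean $v_t(i)$ and second moment at most $4$. Let $\hat{v}_t(i)$ be this number clipped to $[-1/\alpha,1/\alpha]$. Clipping changes the mean by at most $4\alpha$. Set $w_{t+1}(i)\propto w_t(i)e^{-\alpha\hat{v}_t(i)}$. These operations take $O(m+n^2)$ time per round.

Since $e^x\leq1+x+x^2$ for $|x|\leq1$, the usual analysis of exponential weights gives
\begin{equation*}
\sum_{t,i}w_t(i)\hat{v}_t(i)\leq\min_i\sum_t\hat{v}_t(i)+\frac{\log m}{\alpha}+\alpha\sum_{t,i}w_t(i)\hat{v}_t(i)^2.
\end{equation*}
The same scalar inequality shows that $e^{\alpha(\hat{v}_t(i)-v_t(i))}$ has conditional mean at most $e^{8\alpha^2}$. Hence
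\begin{equation*}
\E\Big[\max_i\sum_t\big(\hat{v}_t(i)-v_t(i)\big)\Big]\leq\frac{\log m}{\alpha}+8\alpha T.
\end{equation*}
Combining the last two displays with the bounds on the bias and the second moment,
\begin{equation*}
\E\Big[\sum_tv_t(i_t)\Big]=\E\Big[\sum_{t,i}w_t(i)v_t(i)\Big]\leq\E\Big[\min_i\sum_tv_t(i)\Big]+\frac{2\log m}{\alpha}+16\alpha T.
\end{equation*}
On the other hand, if $v^*$ is the optimal value, then $\sum_tv_t(i_t)\geq Tv^*-\reg_T$. Thus the average $\bar{\X}$ of the iterates has expected error $O(\sqrt{\log(m)/T})$. Taking $T=\Theta(\log(m)/\epsilon^2)$ completes the proof.
\end{proof}

\end{document}
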